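# Promotion time cure rate model with arbitrary bounded effects of recorded and omitted covariates

Claude

*Autonomous unpublished manuscript*

In the promotion time cure model, a patient with risk level $\theta$ has survival function $\exp\{-\theta F(t)\}$. Standard analyses take $\theta$ to be a parametric or smooth function of the recorded covariates, possibly times an independent frailty. We assume only that $\theta$ is bounded and that $F$ is continuous and common to all patients. For finitely many covariate groups, we prove that $F$ and the distribution of $\theta$ in each group are identified, after a scale normalization, if and only if the group survival curves are not polynomials in one common function. The condition remains sufficient for general covariates. Under independent censoring, with known bounds on $\theta$ and on the probability of complete follow-up, we construct confidence sets with finite-sample coverage. If the covariates satisfy a richness condition and $\theta$ stays away from the ends of its permitted range, the band for $F$ has the smallest possible order of width, $\log\log n/\log n$. If also the true $\theta$ is a Lipschitz function of the covariates and follow-up reaches the cure threshold, intervals for individual cure probabilities, valid on average over patients, attain the optimal order $(\log\log n/\log n)^{1/2}$. In the unrestricted mixture cure model with continuous covariates, such intervals cannot shrink.

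**Keywords:** Confidence intervals, Convergence rates, Frailty, Identifiability, Omitted covariates, Promotion time cure model.

## 1. Introduction

When a disease can be cured, a lifetime study is expected to tell each patient the chance of cure and the time course of the remaining risk. The study records only a few of the factors that determine these quantities. A cancer registry may hold age, gender and tumor size, but little about tumor biology, which is related to all three. One therefore needs to know whether a fitted cure model describes patients or only averages over patients who look alike.

Two kinds of cure models are in common use. The mixture model specifies separately the cure probability and the failure time distribution of uncured subjects; a nonparametric version is given in [1]. The promotion time model [2, 3] specifies
$$S(t\mid x)=\exp\{-\theta(x)F(t)\},\tag{1}$$
where $F$ is a distribution function and the cure probability is $e^{-\theta(x)}$. The function $\theta$ is parametric in [3, 4]. Chen and Du [5] estimated $\log\theta$ by smoothing splines and obtained convergence rates. They reported that their intervals under-cover where the curvature is high, and they left the theoretical comparison of the two kinds of models open.

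These analyses require $\theta$ to be a regular function of the recorded covariates. Otherwise $\theta$ behaves as a frailty, and variation between patients is confounded with the shape of $F$. The classical results [6, 7] separate the two when the frailty is independent of the covariates and multiplies their effect. Dependence is allowed in [8], which needs two failure times per subject. Recently [9] derived sharp identified sets for individual-level quantities. It showed that heterogeneity is untestable when individual hazards have unrestricted shapes, and that one group does not identify a frailty distribution. For binary outcomes, [10] showed that assumption-free intervals for individual probabilities cannot shrink.

We give a necessary and sufficient condition for identification from one failure time per subject, with finitely many groups and a bounded frailty that depends on the group in any way. Two groups are typically enough. To our knowledge, identification has not previously been obtained in this setting. The result does not contain those of [6, 7], which allow unbounded frailties, but it removes their independence and multiplicative covariate assumptions. We then construct confidence sets whose coverage needs no smoothness, and find their optimal size under a richness condition. This also gives a precise sense in which the promotion time model supports inference that the mixture model does not.

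The identification proof uses Pólya's inequality for compositions of entire functions [11], in the manner of classical factorization theory [12]. The lower bound uses moment matching by Gaussian quadrature, as in [13, 14]. The rate $\log\log n/\log n$ appears in [14] for a Gaussian variance with bounded means. The upper bound passes from a zero-free disc to a bound on a logarithm, a device used for Marcinkiewicz's theorem in [15].

Section 2 presents the model (§2.1), the exceptional curves (§2.2), identification (§2.3), confidence sets (§2.4) and their asymptotic properties (§2.5). Section 3 examines the richness condition, the cure threshold and the mixture model. Section 4 is a discussion. The proofs are in Appendix A.

## 2. Methods

### 2.1. Model

Let $X$ be the recorded covariates, $T$ the failure time and $\tau$ the end of follow-up. Each subject has an unobserved risk level $\theta\ge0$, and
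$$P(T>t\mid X,\theta)=\exp\{-\theta F(t)\},\qquad 0\le t\le\tau.\tag{2}$$
Here $F$ is continuous and nondecreasing, with $F(0)=0$ and $F(\tau)=1$. The joint law $\Pi$ of $(X,\theta)$ is unspecified, except that $P(\theta>0)>0$. Thus we may have $\theta=\exp\{\eta(X,U)\}$, with $\eta$ merely measurable and with omitted covariates $U$ depending on $X$ in any way.

If no failures occur after $\tau$, which is the cure threshold convention of [4, 5], then $e^{-\theta}$ is the subject's cure probability. Otherwise $F(\tau)=1$ is only a normalization; see §3.2.

We call the pair $(\Pi,F)$ a *model*. Two models are *equivalent* if they give the same law of $X$ and the same curves
$$S(t\mid x)=E\{e^{-\theta F(t)}\mid X=x\},\qquad 0\le t\le\tau .$$
Equivalent models with the same $F$ are equal, by uniqueness of Laplace transforms.

A model is *bounded* if $\theta$ is bounded. It is *light-tailed* if $Ee^{r\theta}<\infty$ for all $r$ and
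$$\log\log Ee^{r\theta}=o(r),\qquad r\to\infty.\tag{3}$$
Bounded and sub-Gaussian risk levels satisfy (3). Poisson risk levels just fail it.

### 2.2. Polynomially related survival curves

We say that curves $S_1,\dots,S_k$ are *polynomially related* if there are polynomials $P_1,\dots,P_k$ and a function $s$ such that
$$S_j(t)=P_j\{s(t)\},\qquad 0\le t\le\tau,\quad j=1,\dots,k.$$
Complex coefficients and values are allowed. This is a property of the observable curves alone. It forces any two of them to satisfy a nontrivial polynomial equation.

**Example 2.1 (One group)** *A single curve is always polynomially related: take $s=S_1$.* □

**Example 2.2 (Mixture with a common latency)** *The curves $S_j=p_j+(1-p_j)S_*$ are polynomials of degree one in $S_*$.* □

**Example 2.3 (Proportional hazards)** *The curves $S_1=e^{-F}$ and $S_2=e^{-\gamma F}$ are polynomially related if and only if $\gamma>0$ is rational. For $\gamma=p/q$, take $s=e^{-F/q}$. For irrational $\gamma$, the products $S_1^iS_2^j$ are linearly independent.* □

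### 2.3. Identification

A *subgroup* is a set $\mathcal X_j$ of covariate values with positive probability. Its survival curve is $S_j(t)=P(T>t\mid X\in\mathcal X_j)$.

**Theorem 2.1** *Let $(\Pi,F)$ be a bounded model.*

*(i) If the survival curves of some finitely many subgroups are not polynomially related, then no other light-tailed model is equivalent to $(\Pi,F)$.*

*(ii) If $X$ takes finitely many values and the corresponding curves are polynomially related, then $(\Pi,F)$ is equivalent to a continuum of bounded models with pairwise different baselines.*

*(iii) For every $\ell>0$, there is an equivalent model with a different baseline and with $\log\log Ee^{r\theta}=\ell r+O(1)$.*

For finitely many groups, parts (i) and (ii) characterize identification among bounded models. No bound on $\theta$ needs to be known. Part (iii) shows that $o(r)$ in (3) cannot be replaced by any positive multiple of $r$.

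**Corollary 2.1** *A bounded model is equivalent to no other light-tailed model in either of the following cases.*

*(a) The essential suprema of $\theta$ in some two subgroups are positive and have an irrational ratio.*

*(b) $\theta=\theta_0(X)$ for a measurable function $\theta_0$, and the law of $\theta$ is not concentrated on any lattice $\{0,\ell,2\ell,\dots\}$.*

*If $\theta=\theta_0(X)$ is bounded and concentrated on such a lattice, another bounded model is equivalent to it.*

To see how widely (a) applies, let $\theta=\exp\{\zeta Z+\eta(X,U)\}$, where $Z$ is a nonconstant binary component of $X$. Fix any bounded measurable $\eta$ and any joint law of $(X,U)$. The model is then identified for all but countably many $\zeta$.

Part (b) concerns model (1). If (1) holds with a continuously distributed bounded $\theta(X)$, then no light-tailed model of the form (2) with residual heterogeneity can produce the same data.

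### 2.4. Inference

We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,T_c)$, $\delta=1\{T\le T_c\}$, and the censoring time $T_c$ has law $G$.

**Condition A1.** $X\in[0,1]^d$ and $\theta\in[0,b]$. The time $T_c\le\tau$ is independent of $(X,\theta,T)$, and $P(T_c=\tau)\ge\kappa$. The constants $b$ and $\kappa>0$ are known.

Let $\Omega$ be the set of all $\omega=(\Pi,F,G)$ satisfying A1. Write $P_\omega$ for the law of one observation and $\mathbb P_n$ for the empirical law. Define
$$D(P,P')=\sup\big|(P-P')(X\in Q,\ Y\in J,\ \delta=j)\big|,$$
where the supremum is over rectangles $Q$, intervals $J$ and $j\in\{0,1\}$. Our confidence set is
$$\mathcal C_n=\{\omega\in\Omega: D(\mathbb P_n,P_\omega)\le\epsilon_n\},\qquad \epsilon_n^2=\frac{32}{n}\log\frac{16(n+1)^{2d+2}}{\alpha}.\tag{4}$$
The range of $F(t)$ over $\mathcal C_n$ gives a simultaneous band for $F$.

The set also bounds the error of any fitted covariate effect. Let $\hat\theta(\cdot)$ be an estimate, such as that of [5], possibly computed from the same data. Holding $\hat\theta$ fixed inside the expectation, put
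$$r_n=\sup_{\omega\in\mathcal C_n}E_\omega|\theta-\hat\theta(X)|,\qquad I_n(x)=[\hat\theta(x)-r_n/\beta,\ \hat\theta(x)+r_n/\beta]\cap[0,b],\tag{5}$$
with $r_n=0$ if $\mathcal C_n$ is empty.

Whenever $\mathcal C_n$ contains the truth, Markov's inequality shows that $\theta\in I_n(X)$ for a fraction at least $1-\beta$ of the population. This is coverage on average, as in [18], but its target is the subject's own risk level. The map $z\mapsto e^{-z}$ turns $I_n$ into an interval for the cure probability, with length of the same order.

### 2.5. Asymptotic properties

Let $\omega_0=(\Pi_0,F_0,G_0)$ be the truth. Write $\rho_n=\log\log n/\log n$, and let $W_1$ be the Wasserstein distance of order one. A *weight* is a function $w$ that is Lipschitz on a rectangle and zero outside it. Its norm $\|w\|$ is its supremum norm plus its Lipschitz constant on that rectangle.

**Condition A2.** There is a constant $B$ such that, for each $k\ge1$ and $s\in\{-1,1\}$, some weight $w_{k,s}$ satisfies $\|w_{k,s}\|\le B^k$ and
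$$E_0\{w_{k,s}(X)\theta^j\}=s^j,\qquad j=0,\dots,k.$$

This is the richness condition. It asks that the conditional moments of $\theta$ vary with $X$ in sufficiently different ways. It is verified for two broad classes in §3.1. It concerns only the truth, and the procedure does not use it.

**Theorem 2.2** *Assume Condition A1.*

*(i) For every $n$ and every $\omega_0\in\Omega$, $P_0(\omega_0\in\mathcal C_n)\ge1-\alpha$. Hence (5) covers the risk level of a new subject with probability at least $1-\alpha-\beta$.*

*(ii) If no other bounded model is equivalent to $(\Pi_0,F_0)$, then*
$$\sup_{\omega\in\mathcal C_n}\{\|F-F_0\|_\infty+W_1(\Pi,\Pi_0)\}=o_p(1).$$

*(iii) Under Condition A2, there is a constant $C$ such that, with probability tending to one, $\mathcal C_n$ is nonempty and*
$$\sup_{\omega\in\mathcal C_n}\|F-F_0\|_\infty\le C\rho_n,\qquad \sup_{\omega\in\mathcal C_n}W_1(\Pi,\Pi_0)\le C\rho_n^{1/2}.$$
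*If also $\theta=\theta_0(X)$ under $\omega_0$, with $\theta_0$ Lipschitz, then on the same event $r_n\le\|\hat\theta-\theta_0\|_\infty+C\rho_n^{1/2}$ for every $\hat\theta$.*

In the last case, $r_n=O_p(\rho_n^{1/2})$ if $\hat\theta$ minimizes $r_n$ over continuous functions to within $1/n$. The next theorem shows that the orders for $F$ and $I_n$ cannot be improved, even at a single fixed truth.

**Theorem 2.3** *Assume Condition A1, and suppose that $0<a_0\le\theta\le b_0<b$ under $\omega_0$.*

*(i) There is $c>0$ such that every confidence set for $F$ with coverage at least $1-\alpha$ on $\Omega$ has supremum-norm diameter at least $c\rho_n$, with $P_0$-probability at least $1-2\alpha-o(1)$.*

*(ii) Suppose that $\theta=\theta_0(X)$ under $\omega_0$, and fix $\beta<1/2$. There is $c>0$ such that any intervals with $P_\omega\{\theta_{n+1}\in I_n(X_{n+1})\}\ge1-\beta$ on $\Omega$ have expected length at least $c\rho_n^{1/2}$ under $\omega_0$, for all large $n$.*

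*(iii) If $\theta=\theta_0(X)$ and $X$ has no atoms under $\omega_0$, both bounds hold even when coverage is required only at those $\omega$ for which $\theta$ is a measurable function of $X$.*

Thus, at a truth covered by Theorem 2.3(iii) and the last part of Theorem 2.2(iii), giving up smoothness already forces these rates. Allowing omitted covariates as well does not change their order.

## 3. Analytical Studies

### 3.1. Models satisfying the richness condition

**Proposition 3.1** *(a) Suppose that $\theta=\theta_0(X)V$, where $\theta_0>0$ is Lipschitz and $V\ge0$ is bounded, independent of $X$ and not almost surely zero. If the law of $\theta_0(X)$ dominates a positive multiple of Lebesgue measure on some interval, then A2 holds.*

*(b) Suppose that $\Pi$ dominates a positive multiple of Lebesgue measure on a nondegenerate rectangle $Q\times J$. Let $e_i(x_1)$ and $f_j(z)$ be the Legendre polynomials, orthonormal on $Q$ and $J$ respectively. Let $\xi_{ij}$ be independent and uniform on $[-1,1]$. For any sufficiently small $\lambda>0$, add to $\Pi$ the density*
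$$\lambda\sum_{i,j\ge0}2^{-i-j}\xi_{ij}\,e_i(x_1)f_j(z)\,1_{Q\times J}(x,z)$$
*and renormalize. The resulting law satisfies A2 almost surely.*

Part (a) with $V=1$ is model (1). For a scalar covariate with density bounded below on $[0,1]$, it covers every nonconstant $\log\theta_0$ in the cubic spline function space of [5]. Part (b) shows that A2 is also typical when the frailty depends on the covariates.

### 3.2. Sensitivity of cure threshold

Suppose that the actual promotion time distribution $F^*$ has $0<F^*(\tau)<1$, and that the actual risk level is $\theta^*$. Then (2) holds with $F=F^*/F^*(\tau)$ and $\theta=\theta^*F^*(\tau)$.

Under the hypothesis of Theorem 2.1(i), the shape of $F^*$ on $[0,\tau]$ and the joint law of $X$ and the relative risk $\theta^*/E\theta^*$ are therefore identified, however short the follow-up. The cure probabilities $e^{-\theta^*}=(e^{-\theta})^{1/F^*(\tau)}$ are determined up to one common exponent. A premature threshold changes their level but not their ordering.

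### 3.3. Comparison with mixture cure model

Consider all mixture models with a measurable cure probability $p(x)\in[p_-,p_+]$ and an arbitrary failure time law for uncured subjects given $x$. The argument of [10] gives the following bound.

**Proposition 3.2** *Suppose that $X$ has no atoms and that the true cure probability lies in $[p_-+c,\,p_+-c]$. Any intervals covering $p(X_{n+1})$ with probability at least $1-\beta$ throughout this class have expected length at least $c(1-2\beta)$ at the truth, for every $n$.*

Now take a truth as in Proposition 3.1(a), with $V=1$, $\max\theta_0<b$, atomless $X$ and no failures after $\tau$. It belongs both to $\Omega$ and to the mixture class with $[p_-,p_+]=[e^{-b},1]$. At this one distribution, intervals valid over the promotion time class can shrink at the rate $\rho_n^{1/2}$, while intervals valid over the mixture class cannot shrink.

The reason is that in the promotion time model, hidden variation in the cure probability also alters the timing of failures. In the mixture model it need not.

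## 4. Discussion

A common baseline and a bounded risk level are usually enough to separate heterogeneity between patients from the time course of risk. For finitely many groups the exceptions are exactly the polynomially related curves, which include the mixture model with a common latency.

The identification is weak in a quantitative sense. The optimal rates are logarithmic, so the much narrower intervals of spline methods owe their precision to smoothness and to the absence of omitted covariates. The set (4) establishes what is attainable, and we have not given an efficient algorithm for it.

Some restrictions remain. Individual hazards are assumed proportional, and [9] shows that some restriction on their shapes is necessary. Our inference assumes censoring independent of the covariates, although Theorem 2.1 needs only the curves $S(t\mid x)$. Finally, A2 requires infinitely many covariate values. For finitely many groups we have proved consistency but no rate.

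## Appendix A. Proofs

### A.1. Two lemmas on entire functions

Write $m(r,f)=\max_{|u|\le r}|f(u)|$. An entire function has *zero type* if $\log^+m(r,f)=o(r)$. Besides textbook complex analysis, we use three classical facts.

- **(F1)** There is $c_0>0$ such that $m(r,A\circ g)\ge m\{c_0m(r/2,g),A\}$ for all entire $A,g$ with $g(0)=0$ [11].
- **(F2)** An entire function of zero type that is bounded on a line is constant [16, Chapter 6].
- **(F3)** Every nonconstant holomorphic germ from $\mathbb C$ to $\mathbb C^k$ factors as $\varphi\circ\chi$, with $\chi$ a scalar holomorphic germ and $\varphi$ an injective holomorphic germ. The germ $\varphi$ is unique up to a conformal change of parameter. Two injective germs through the same point either differ by such a change or, after shrinking their domains, meet only at that point. This is the local parametrization of analytic curves [17, Chapter 1].

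**Lemma A.1** *Let $L:\mathbb C\to\mathbb C^k$ be entire, nonconstant and real on $\mathbb R$. There are entire maps $A:\mathbb C\to\mathbb C^k$ and $g:\mathbb C\to\mathbb C$, real on $\mathbb R$, with $g(0)=0$ and $L=A\circ g$, that have the following property. If $M:\mathbb C\to\mathbb C^k$ is entire and $M\circ\psi=L$ near a point $u_0$ for some holomorphic germ $\psi$, then $M=A\circ h$ for an entire $h$ with $h\circ\psi=g$ near $u_0$.*

*Proof.* We use Weyl's analytic configuration [19]. A *branch* is an injective holomorphic germ $\varphi:(\mathbb C,0)\to\mathbb C^k$, taken up to conformal changes of parameter fixing $0$. For $\varphi$ injective on an open set, use $z\mapsto[\varphi(z+\cdot)]$ as a chart. The transition maps are conformal, and by (F3) distinct branches have disjoint neighborhoods. Each component of the space of branches is therefore a Riemann surface. On it, the evaluation $e[\varphi]=\varphi(0)$ is holomorphic and nonconstant.

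By (F3), a nonconstant entire $M$ determines a holomorphic map $\widehat M$ from $\mathbb C$ into this space, with $e\circ\widehat M=M$. Let $\Sigma$ be the component containing $\widehat L(\mathbb C)$. It is not compact, because $e$ is nonconstant. Its universal cover is not the disc, because $\widehat L$ lifts to a nonconstant map from $\mathbb C$. By uniformization, the cover is a map $p:\mathbb C\to\Sigma$. Let $g$ be a lift of $\widehat L$, choose the coordinate so that $g(0)=0$, and put $A=e\circ p$.

The operation $\varphi(z)\mapsto\overline{\varphi(\bar z)}$ induces an antiholomorphic involution $\iota$ with $\iota\widehat L(u)=\widehat L(\bar u)$. It preserves $\Sigma$ and fixes $p(0)$. It thus lifts to an antiholomorphic involution of $\mathbb C$ fixing $0$, which after a rotation is $w\mapsto\bar w$. Then $A(\bar w)=\overline{A(w)}$, and uniqueness of lifts gives $g(\bar u)=\overline{g(u)}$.

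Finally, $M\circ\psi=L$ implies $\widehat M\circ\psi=\widehat L$ near $u_0$. Hence $\widehat M(\mathbb C)\subset\Sigma$. Take for $h$ the lift of $\widehat M$ with $h\{\psi(u_0)\}=g(u_0)$. □

**Lemma A.2** *Let $L(u)=Ee^{-u\theta}$, where $\theta\ge0$ has all exponential moments and is not almost surely zero. If $L=A\circ g$, with $A,g$ entire and $g$ of zero type, then $g$ is affine.*

*Proof.* On $\mathbb H=\{\operatorname{Re}u>0\}$ we have $|L|\le1$. On $(-\infty,-1]$ we have $L>1$, and $L(u)\to\infty$ as $u\to-\infty$. So $|g(u)|\to\infty$ along this ray. The set $\Gamma=g((-\infty,-1])$ is thus closed, connected, unbounded and disjoint from $g(\mathbb H)$.

The component of $\mathbb C\setminus\Gamma$ containing $g(\mathbb H)$ is simply connected and is not the plane. Let $\varphi$ map the unit disc conformally onto it, with $\varphi(0)=g(1)$. Schwarz's lemma and Koebe's growth theorem give
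$$|\varphi^{-1}\{g(u)\}|\le\Big|\frac{u-1}{u+1}\Big|,\qquad |\varphi(z)-\varphi(0)|\le\frac{|\varphi'(0)|}{(1-|z|)^2}.$$
Hence $g(1+iy)=O(1+y^4)$. Subtract from $g$ its cubic Taylor polynomial at $1$, and divide by $(u-1)^4$. By (F2) the result is constant, so $g$ is a polynomial.

Suppose that its degree is at least two. The mean $u_*$ of the roots of $g(u)=w$ then does not depend on $w$. For every $w$, some root $u$ has $\operatorname{Re}u\ge\operatorname{Re}u_*$, so
$$|A(w)|=|L(u)|\le L(\operatorname{Re}u_*).$$
By Liouville's theorem $A$ is constant, which is a contradiction. □

### A.2. Proof of Theorem 2.1

A subgroup with $S_j\equiv1$ has $\theta=0$ in every equivalent model and does not affect polynomial relatedness. We discard such subgroups. For the others, put
$$L_j(u)=E(e^{-u\theta}\mid X\in\mathcal X_j).$$
Then $S_j=L_j\circ F$ and $L_j'<0$ on $\mathbb R$. Also $m(r,L_j)=L_j(-r)\le e^{br}$, where $b$ bounds $\theta$. Apply Lemma A.1 to $L=(L_1,\dots,L_k)$ to obtain $A$ and $g$.

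**Part (i).** Since $S_j=A_j\circ g\circ F$, some $A_j$ is not a polynomial. The rest of the proof uses only this fact.

For every $N$, we have $m(R,A_j)\ge R^N$ for large $R$. So (F1) gives
$$N\log\{c_0m(r/2,g)\}\le br$$
for large $r$. Thus $g$ has zero type, and it is linear by Lemma A.2. After rescaling, we may take $g(u)=u$ and $A=L$.

Let an equivalent light-tailed model have baseline $\tilde F$ and subgroup transforms $M_j$. The function $\psi=M_1^{-1}\circ L_1$ is analytic near $[0,1]$ and fixes $0$ and $1$. Equivalence gives $\tilde F=\psi\circ F$. Since $F$ maps onto $[0,1]$, it also gives $M\circ\psi=L$ on that interval.

By Lemma A.1, $M=L\circ h$ for an entire $h$ with $h\circ\psi=\mathrm{id}$ on $[0,1]$. In particular, $h(0)=0$ and $h(1)=1$. Put $\mu=-L_1'(0)>0$. Jensen's inequality gives $m(R,L_1)\ge e^{\mu R}$, so by (F1),
$$\mu c_0\,m(r/2,h)\le\log M_1(-r).\tag{6}$$
By (3), $h$ has zero type. Lemma A.2, applied to $M_1=L_1\circ h$, shows that $h$ is affine and hence the identity. Therefore $\tilde F=F$, and the two models are equal.

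**Part (ii).** *Step 1: $A$ is polynomial.* Let $S_j=P_j\circ s$. Choose $u_0\in(0,1)$ such that $L_1(u_0)$ is not a critical value of $P_1$. Near $u_0$, the solutions of $P_1(w)=L_1(u)$ are finitely many holomorphic functions $\psi_i(u)$. For each real $u$ near $u_0$, one of them satisfies $P\{\psi_i(u)\}=L(u)$, where $P=(P_1,\dots,P_k)$. By the identity theorem, one of them does so for all $u$ near $u_0$.

Lemma A.1 gives $P=A\circ h$, with $h$ entire and nonconstant. Since $m\{r/2,h-h(0)\}\ge cr$ for large $r$, (F1) shows that each $A_j$ has polynomial growth. So
$$A_j(w)=\sum_{i=0}^{d_j}a_{ji}w^i,$$
with real coefficients and degree $d_j\ge1$.

*Step 2: normalization.* From $L_j'=A_j'(g)g'<0$, the function $g$ is strictly monotone on $\mathbb R$. It is unbounded at $-\infty$ and bounded at $+\infty$, because $L_1$ is. After a real affine change of the variable $w$, we may assume that $g$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Then $a_{j0}=L_j(+\infty)\ge0$ and $A_j'>0$ on $(0,\infty)$.

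The lowest and highest nonzero coefficients of $wA_j'(w)$ are therefore positive. It follows that $\sum_i i|a_{ji}|w^i\le CwA_j'(w)$ for all $w>0$. As $\gamma\downarrow0$, we have $1/\Gamma(i\gamma)=i\gamma\{1+o(1)\}$ for each $i\ge1$. Hence, for all sufficiently small $\gamma\in(0,1)$,
$$\sum_{i\ge1}\frac{a_{ji}w^i}{\Gamma(i\gamma)}>0\qquad\text{for all }w>0\text{ and all }j.\tag{7}$$

*Step 3: new risk distributions.* Fix such a $\gamma$. Let $f(z)=z^{\gamma-1}/\Gamma(\gamma)$ on $(0,1]$, and let $f=0$ elsewhere. For $\lambda>0$, define the measure
$$\nu_j=a_{j0}\delta_0+\sum_{i\ge1}a_{ji}\lambda^if^{*i}(z)\,dz$$
on $[0,d_j]$, where $\delta_0$ is the unit mass at zero. We claim that $\nu_j\ge0$ for large $\lambda$.

On $(0,1]$ we have $f^{*i}(z)=z^{i\gamma-1}/\Gamma(i\gamma)$, so (7) applies with $w=\lambda z^\gamma$. On $(d_j-1,d_j)$, only the positive leading term is present. There remains the interval $[1,d_j-1]$, when $d_j\ge2$. Each $f^{*i}$ is bounded there, because among $i$ numbers with sum at least one, some number is at least $1/i$. Also $f^{*d_j}$ is bounded away from zero there, because $f\ge1/\Gamma(\gamma)$ on $(0,1]$. The leading term thus dominates for large $\lambda$, which proves the claim.

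Let $H(v)=\lambda\int e^{-vz}f(z)\,dz$. This is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and $\nu_j$ has Laplace transform $A_j\circ H$. Put $v_0=H^{-1}\{g(0)\}$ and $v_1=H^{-1}\{g(1)\}>v_0$, and define
$$M_j(v)=A_j[H\{v_0+(v_1-v_0)v\}],\qquad \tilde F=\frac{H^{-1}\circ g\circ F-v_0}{v_1-v_0}.$$
Then $M_j(0)=1$. So $M_j$ is the transform of a compactly supported probability law, obtained by tilting and rescaling $\nu_j$. Moreover $M_j\circ\tilde F=S_j$, so we have an equivalent bounded model.

In this model, $P(0<\theta\le z\mid X\in\mathcal X_1)\asymp z^{i\gamma}$ as $z\downarrow0$, where $i$ is the least positive index with $a_{1i}\ne0$. Different values of $\gamma$ therefore give different models, and hence different baselines.

**Part (iii).** Given $(X,\theta)$, let $N$ be Poisson with mean $\theta/(1-e^{-\ell})$, and put $\tilde\theta=\ell N$. Then
$$E(e^{-v\tilde\theta}\mid X,\theta)=e^{-\theta\Psi(v)},\qquad \Psi(v)=\frac{1-e^{-\ell v}}{1-e^{-\ell}}.$$
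Take $\tilde F=\Psi^{-1}\circ F\ne F$. The tail assertion follows on setting $v=-r$. □

### A.3. Proof of Corollary 2.1

(a) Apply the construction of §A.2 to the two subgroups, whose essential suprema we call $b_1,b_2$. If both $A_j$ were polynomials, of degrees $d_j$, then
$$b_jr\sim\log m(r,L_j)=d_j\log m(r,g)+O(1).$$
This would give $b_1/b_2=d_1/d_2$. So some $A_j$ is not a polynomial, and the proof of Theorem 2.1(i) applies.

(b) Let $M_x$ be the conditional transforms of an equivalent light-tailed model. For almost every $x$, $M_x$ is entire and $M_x\circ\tilde F=e^{-\theta_0(x)F}$. Fix such an $x_1$ with $\theta_0(x_1)>0$, and put $h=-\log M_{x_1}/\theta_0(x_1)$ on $[0,1]$.

Then $F=h\circ\tilde F$ and $M_x=e^{-\theta_0(x)h}$ on $[0,1]$. The derivative $h'$ extends meromorphically to $\mathbb C$, and $M_x'/M_x=-\theta_0(x)h'$. If $M_{x_1}$ had a zero of order $q$, comparison of residues would show that $q\theta_0(x)/\theta_0(x_1)$ is an integer for almost every $x$. This is the excluded lattice case.

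So $h$ is entire, and $EM_X=L\circ h$, where $L(u)=Ee^{-u\theta_0(X)}$. The argument at (6) shows that $h$ is the identity.

For the converse, let $\theta_0(X)=\ell N(X)$ with $N(X)$ an integer. Choose a bounded, positive, nondegenerate $\xi$ with $Ee^{-\xi}=e^{-\ell}$. Let $\tilde\theta$ be the sum of $N(X)$ independent copies of $\xi$. The function $\Psi(v)=-\ell^{-1}\log Ee^{-v\xi}$ is increasing and strictly concave, and it fixes $0$ and $1$. So $\tilde F=\Psi^{-1}\circ F$ gives a different equivalent model. □

### A.4. Proof of Theorem 2.2

Constants $c,C$ may change from line to line. They do not depend on $n$, on the degree $k$, or on the candidate $\omega$. Probabilities involving suprema over $\mathcal C_n$ may be read as inner or outer probabilities.

**Lemma A.3** *If $\omega,\omega_0\in\Omega$ and $D(P_\omega,P_0)\le\epsilon\le1$, then for every weight $w$,*
$$\sup_t\big|E_\omega\{w(X)e^{-\theta F(t)}\}-E_0\{w(X)e^{-\theta F_0(t)}\}\big|\le C\|w\|\epsilon^{1/(d+1)}.$$

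*Proof.* Under $\omega$, let
$$S(t)=P(T>t),\quad \bar G(t)=P(T_c\ge t),\quad R(t)=P(Y\ge t),\quad N(t)=P(Y\le t,\delta=1).$$
Then $R=S\bar G\ge\kappa e^{-b}$ and $-\log S(t)=\int_0^t dN/R$. Hence
$$|\log S(t)-\log S_0(t)|\le\int_0^t\Big|\frac1R-\frac1{R_0}\Big|dN+\Big|\int_0^t\frac{d(N-N_0)}{R_0}\Big|\le C\epsilon.$$
For the last term we used that $1/R_0$ is bounded and monotone, so its superlevel sets are intervals.

It follows that $\bar G=R/S$ is within $C\epsilon$ of $\bar G_0$. For a rectangle $Q$,
$$E_\omega\{1_Q(X)e^{-\theta F(t)}\}=P_\omega(X\in Q,Y\ge t)/\bar G(t).$$
So the difference in the lemma is at most $C\epsilon$ when $w=1_Q$. For general $w$, approximate by a step function on $q^d$ subrectangles. This gives the bound $C\|w\|(q^{-1}+q^d\epsilon)$. Take $q=\lceil\epsilon^{-1/(d+1)}\rceil$. □

We shall use the Bernstein–Walsh inequality in the following form. For a polynomial $p$ of degree at most $k$,
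$$m(R,p)\le(7R)^k\max_{[0,1]}|p|,\qquad R\ge1.\tag{8}$$

**Lemma A.4** *Let $q$ be holomorphic on $|v|\le c_1K$, where $K$ is a positive integer. Suppose that $|q|\le C_1^K$ there and $|q|\le(C_1/K)^K$ on $[0,1]$. Then $m(R,q)\le(C_2R/K)^K$ for $1\le R\le c_1K/2$, where $C_2$ depends only on $c_1$ and $C_1$.*

*Proof.* Let $p$ be the Taylor polynomial of $q$ of degree $K$. Cauchy's estimates give $m(R,q-p)\le\{C_1R/(c_1K)\}^K$. The case $R=1$ shows that $|p|\le(C/K)^K$ on $[0,1]$. Now apply (8). □

**Part (i).** The sets defining $D$ pick out at most $2(n+1)^{2d+2}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality [20, Theorem 12.5] gives
$$P_0\{D(\mathbb P_n,P_0)>\epsilon_n\}\le16(n+1)^{2d+2}e^{-n\epsilon_n^2/32}=\alpha.$$

For later use, these sets form a Vapnik–Chervonenkis class, so $D(\mathbb P_n,P_0)=O_p(n^{-1/2})$. Hence, with probability tending to one, $\omega_0\in\mathcal C_n$ and every $\omega\in\mathcal C_n$ satisfies
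$$D(P_\omega,P_0)\le n^{-1/3}.\tag{9}$$

**Part (ii).** Take any sequence $\omega_i\in\Omega$ with $D(P_{\omega_i},P_0)\to0$. By compactness, every subsequence has a further subsequence along which $\Pi_i\to\Pi$ in $W_1$. Let $L(u)=E_\Pi e^{-u\theta}$. Lemma A.3 with $w=1$ gives $L\circ F_i\to S_0$ uniformly.

In particular $L(1)=S_0(\tau)<1$, so $L$ is strictly decreasing. Thus $F_i\to F=L^{-1}\circ S_0$ uniformly. Passing to the limit in Lemma A.3, for all Lipschitz $w$ on $[0,1]^d$, shows that $(\Pi,F)$ is equivalent to $(\Pi_0,F_0)$. By hypothesis they are equal. Together with (9), this proves (ii).

**Part (iii).** Fix $\omega$ satisfying (9). Let $K$ be the largest integer with $K^K\le n^{1/(3d+3)}$, so that $K\asymp1/\rho_n$. We take $n$ large throughout.

*Step 1: polynomial approximations to $e^{\pm F_0}$.* For $1\le k\le K$ and $s=\pm1$, put
$$p_{k,s}(v)=\sum_{j=0}^kE_\omega\{w_{k,s}(X)\theta^j\}\frac{(-v)^j}{j!}.$$
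By Taylor's theorem, $p_{k,s}(v)$ is within $(C/k)^k$ of $E_\omega\{w_{k,s}(X)e^{-\theta v}\}$ on $[0,1]$. Likewise, by A2, $E_0\{w_{k,s}(X)e^{-\theta u}\}$ is within $(C/k)^k$ of $e^{-su}$ on $[0,1]$. The error in Lemma A.3 is at most $CB^kK^{-K}\le(C/k)^k$. Therefore
$$\sup_t|p_{k,s}\{F(t)\}-e^{-sF_0(t)}|\le(C/k)^k.\tag{10}$$

Set $p_{0,s}=0$. Since $F$ maps onto $[0,1]$, (10) gives $|p_{k,s}-p_{k-1,s}|\le(C/k)^k$ on that interval. Summing these differences and using (8), we obtain
$$m(R,p_{K,s})\le\sum_{k\ge1}(CR/k)^k\le e^{CR},\qquad R\ge1.\tag{11}$$

*Step 2: a zero-free disc.* By (10) and (11), Lemma A.4 applies to $q=p_{K,1}p_{K,-1}-1$ with $c_1=1$. Hence $|q|\le1/2$ on $|v|\le R_0=cK$, for a small constant $c$. So $p_{K,1}$ has no zero in that disc.

Let $\Phi=-\log p_{K,1}$ there, with the branch that is real on $[0,1]$. By (10),
$$\sup_t|\Phi\{F(t)\}-F_0(t)|\le(C/K)^K.\tag{12}$$
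By (11), $-\operatorname{Re}\Phi\le CR_0$ on the disc. The Borel–Carathéodory inequality then bounds the Taylor coefficients of $\Phi$ by $|\Phi_j|\le CR_0^{1-j}$ for $j\ge1$. Taking $t=0$ and $t=\tau$ in (12) gives $|\Phi_0|+|\Phi_1-1|\le C/K$. Consequently
$$|\Phi(v)-v|\le C(1+|v|^2)/K,\qquad |v|\le R_0/2.\tag{13}$$
Together, (12) and (13) prove that $\|F-F_0\|_\infty\le C/K$.

*Step 3: the risk distribution.* For a rectangle $Q$, let $\mu$ and $\mu_0$ be the laws of $\theta$ restricted to the event $X\in Q$, under $\omega$ and $\omega_0$. Denote their total masses by $|\mu|$ and $|\mu_0|$. Put
$$q(v)=\int e^{-zv}d\mu(z)-\int e^{-z\Phi(v)}d\mu_0(z).$$
By (13), $|q|\le C^K$ on $|v|\le R_0/2$. By Lemma A.3 and (12), $|q|\le(C/K)^K$ on $[0,1]$. With $N=\sqrt K$, Lemma A.4 gives
$$m(N,q)\le e^{-K}.\tag{14}$$

Let $f$ be 1-Lipschitz on $[0,b]$, with $|f|\le C$. Extend it evenly with period $2b$, and convolve with a Jackson kernel. This gives a trigonometric polynomial $f_N(z)=\sum_l a_le^{-zv_l}$, with $v_l$ purely imaginary and $|v_l|\le N$, such that
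$$\|f-f_N\|_\infty\le C/N,\qquad\|f_N'\|_\infty\le1,\qquad\sum_l|a_l|\le CN.$$
Bernstein's inequality gives $\|f_N^{(j)}\|_\infty\le N^{j-1}$ for $j\ge1$.

For $z\in[0,b]$, expand $e^{-z\{\Phi(v)-v\}}-1=\sum_{j\ge0}c_j(z)v^j$. By (13), this function is bounded by $C$ on $|v|\le2N$. So $|c_j(z)|\le C(2N)^{-j}$, and also $|c_0(z)|\le C/K$. It follows that
$$\sum_la_le^{-z\Phi(v_l)}=f_N(z)+\sum_{j\ge0}(-1)^jc_j(z)f_N^{(j)}(z)=f_N(z)+O(1/N).$$
With (14), this yields
$$\Big|\int f\,d(\mu-\mu_0)\Big|\le C(|\mu|+|\mu_0|)/N+CNe^{-K}.$$

Now take a 1-Lipschitz function of $(x,z)$ that vanishes at the origin. Partition $[0,1]^d$ into $K^d$ equal cubes and freeze $x$ within each cube, at a cost of $C/K$. Summing the last bound over the cubes gives
$$W_1(\Pi,\Pi_0)\le C/K+C/N+CK^dNe^{-K}\le CK^{-1/2}.$$

Finally, suppose that $\theta=\theta_0(X)$ under $\omega_0$, with $\theta_0$ Lipschitz. The function $|z-\theta_0(x)|$ is Lipschitz and has $\Pi_0$-integral zero. Hence $E_\omega|\theta-\theta_0(X)|\le CK^{-1/2}$, and the bound on $r_n$ follows from the triangle inequality. □

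### A.5. Proof of Theorem 2.3

Let $K$ be the least integer with $K!\ge n^2$, so that $K\asymp1/\rho_n$. Let $\xi$ have the $K$-point Gauss–Hermite quadrature distribution. Its first $2K-1$ moments are those of $N(0,1)$, and $|\xi|\le2\sqrt K$.

Put $\sigma^2=c_1/K$ for a small constant $c_1$. With $(X,\theta)\sim\Pi_0$ independent of $\xi$, define
$$\theta'=(1+\sigma^2/2)\theta+\sigma\sqrt\theta\,\xi,\qquad \Psi(v)=v+\sigma^2v(1-v)/2,\qquad F_1=\Psi^{-1}\circ F_0 .$$
For small $c_1$, we have $\theta'\in[a_0/2,b]$, and $\Psi$ is an increasing bijection of $[0,1]$. Let $\omega_1\in\Omega$ consist of the law of $(X,\theta')$, the baseline $F_1$ and the censoring law $G_0$. Then $\|F_1-F_0\|_\infty=\sigma^2/8$.

Given $(X,\theta)$, the two survival functions differ by $\Delta\{F_1(t)\}$, where
$$\Delta(v)=e^{-(1+\sigma^2/2)\theta v}\big(Ee^{-\lambda\xi}-e^{\lambda^2/2}\big),\qquad\lambda=\sigma\sqrt\theta\,v.$$
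For complex $|v|\le2$ and small $c_1$, we have $|\lambda|\le1$ and $|\lambda\xi|\le1$. The two power series in $\lambda$ agree through degree $2K-1$. Hence $|\Delta|\le C/K!$ on this disc, and Cauchy's estimate gives $|\Delta'|\le C/K!$ on $[0,1]$.

The conditional laws of $T$, with all values beyond $\tau$ merged, are thus within
$$\int_0^1|\Delta'(v)|\,dv+|\Delta(1)|\le C/K!$$
in total variation. Averaging and censoring do not increase this distance. So the laws of the $n$ observations under $\omega_0$ and $\omega_1$ are within $C/n$.

(i) Under $\omega_0$, the confidence set contains both $F_0$ and $F_1$ with probability at least $1-2\alpha-C/n$. On that event its diameter is at least $\sigma^2/8$.

(ii) Draw the data under $\omega_0$, and draw $(X,\theta,\theta')$ independently of them. Then $I_n(X)$ contains both $\theta$ and $\theta'$ with probability at least $1-2\beta-C/n$. By convergence of moments, $\xi$ tends to $N(0,1)$ in distribution. Since $\theta\ge a_0$, there is $c>0$ such that
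$$P(|\theta'-\theta|<c\sigma)\le(1-2\beta)/3$$
for large $n$. The expected length is therefore eventually at least $c\sigma(1-2\beta)/2$.

(iii) Partition the covariate space into finitely many cells of probability at most $n^{-3}$. Assign an independent copy of $\xi$ to each cell, and use it in the formula for $\theta'$. Every realization gives a member of $\Omega$ with baseline $F_1$, in which the risk level is a function of $X$.

Except with probability at most $(n+1)^2n^{-3}$, the $n+1$ subjects fall in different cells. Their joint law, averaged over realizations, is therefore within $o(1)$ of their law under $\omega_1$. So coverage holds under $\omega_1$ up to $o(1)$, which is all that (i) and (ii) require. □

### A.6. Proofs of Propositions 3.1 and 3.2

**Proposition 3.1(a).** On a fixed interval, the orthonormal Legendre polynomials of degree at most $k$ have coefficients bounded by $C^k$. Expanding $q(z)=\sum_{i\le k}q_iz^i$ in them gives
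$$E\,q\{\theta_0(X)\}^2\ge C^{-k}\sum_iq_i^2.$$
So the matrix $(E\theta_0(X)^{i+j})_{0\le i,j\le k}$ has an inverse of norm at most $C^k$. Since $EV^j\ge(EV)^j$, the equations
$$E[q\{\theta_0(X)\}\theta_0(X)^j]=s^j/EV^j,\qquad j=0,\dots,k,$$
have a solution with coefficients at most $C^k$. Take $w_{k,s}=q\circ\theta_0$.

**Proposition 3.1(b).** The supremum norms of $e_i$ and $f_j$ grow polynomially. So the series converges uniformly, and the perturbed measure is positive for small $\lambda$. Before normalization, the matrix of integrals of $1_Q(x)e_i(x_1)f_j(z)$, for $0\le i,j\le k$, has entries
$$\mathsf N_{ij}=\mathsf N^*_{ij}+\lambda2^{-i-j}\xi_{ij},$$
with $\mathsf N^*$ deterministic.

Condition on all rows but one, and take a unit vector orthogonal to them. One of its coordinates is at least $(k+1)^{-1/2}$ in absolute value. Its inner product with the remaining row therefore has density at most $\sqrt{k+1}\,4^k/(2\lambda)$. The least singular value is at least $(k+1)^{-1/2}$ times the least distance from a row to the span of the others. Hence
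$$P\{\sigma_{\min}(\mathsf N)\le t\}\le(k+1)^24^kt/\lambda .$$

Each matrix is thus almost surely invertible. Taking $t=8^{-k}$ and using the Borel–Cantelli lemma gives $\|\mathsf N^{-1}\|\le C^k$ for all $k$, with a finite random $C$. Now solve
$$E\{w(X)f_j(\theta)\}=f_j(s),\qquad j=0,\dots,k,$$
for $w=1_Q\sum_{i\le k}c_ie_i$. These equations are equivalent to those of A2. Since $|f_j(\pm1)|\le C^{j+1}$ and the Lipschitz norms of the $e_i$ grow polynomially, $\|w\|\le B^k$ for some finite $B$. □

**Proposition 3.2.** Partition the covariate space into cells of probability at most $\epsilon$. Give each cell an independent uniform variable $U$. Set $p(x)=p_+$ if the variable of the cell containing $x$ satisfies
$$U\le\frac{p_0(x)-p_-}{p_+-p_-},$$
and set $p(x)=p_-$ otherwise. Keep the failure time law of uncured subjects and the censoring law unchanged.

The average of $p(x)$ is $p_0(x)$. So the averaged joint law of the data and $\{X_{n+1},p(X_{n+1})\}$ is within $(n+1)^2\epsilon$ of a law under which the data follow the truth and the new subject, independently, has a target in $\{p_-,p_+\}$. Let $\epsilon\to0$. Under the truth, $I_n(X_{n+1})$ then contains $p_-$ or $p_+$ with probability at least $1-\beta$. It also contains $p_0(X_{n+1})$ with probability at least $1-\beta$. Its length is therefore at least $c$ with probability at least $1-2\beta$. □
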